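# Completion Times of Zero-Variance Importance Sampling Estimators with a Terminal Reward

Claude

*Autonomous unpublished manuscript*

The Markovian zero-variance importance sampler for an expected cumulative reward may never reach the set where the simulation should stop. We ask what the distribution of the crude estimator $Z$, by itself, says about the length of the zero-variance run. We assume that the original chain stops almost surely and that its last step pays at least $r>0$. If $\int^\infty t^{-2}\log^2 \mathrm E(Z-t)^+\,dt=\infty$, then the sampler stops almost surely, whatever the chain. For every tail bound that fails this test, some chain obeys the bound up to a constant and has a sampler that runs forever with positive probability. In particular, finiteness of all moments does not suffice, even for a mean hitting time. If $\mathrm E\exp(c\sqrt Z)<\infty$, the reward accrued during the run has finite moments of all orders below $rc^2/4$, and this constant is sharp. Under a log-convex tail bound, we obtain best possible bounds on the probability of nontermination and on the mean accrued reward. The upper bounds extend, under regularity conditions, to undiscounted diffusions.

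*Key words:* importance sampling; Markov process; completion time; mean residual life

*MSC subject classification:* Primary: 65C40; secondary: 60J05, 60E15

**1. Introduction.** Importance sampling estimates $\alpha=\mathrm EZ$ by simulating under a new measure and correcting with a likelihood ratio. When $Z\ge0$, the size-biased measure $Q^\circ(d\omega)=Z(\omega)\mathrm P(d\omega)/\alpha$ gives variance zero. If $Z$ is the reward collected by a Markov chain up to a hitting time $T$, then $Q^\circ$ is usually not Markovian. Awad, Glynn, and Rubinstein [1] showed that there is nevertheless a Markovian measure $Q^*$ under which a *filtered* estimator, which gives each reward its own likelihood ratio, has variance zero. Practical samplers are designed by imitating $Q^*$.

They also found that $Q^*(T=\infty)$ can be positive. In their Example 13, the cause is that nothing is paid on exit, and a constant terminal reward repairs the defect. In their Examples 16 and 18, the defect can persist despite a terminal reward. They recommend checking termination with a Lyapunov function for the sampling kernel. For $Q^*$, this requires information on the unknown expectation at every state.

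We ask instead whether the length of the run can be controlled from the *law of the crude estimator alone*. Suppose that $T<\infty$ under $\mathrm P$ and that the last step pays at least $r>0$. Let $A$ be the unweighted reward accrued along the run, not counting this final $r$. Thus $A=Z-r$ under $\mathrm P$, and $A=T$ when one estimates a mean hitting time with terminal reward $r$. Our answers are as follows.

- **Termination.** The sampler stops almost surely if
$$\int_1^\infty\Big(\frac{\log \mathrm E(A-t)^+}{t}\Big)^2dt=\infty. \tag{1}$$
No tail bound that fails this test suffices (Theorem 3). For a hitting time whose mass function is positive, eventually nonincreasing, and of finite variance, we determine exactly when its law forces termination (Corollary 1).
- **Moments.** If $\mathrm Ee^{c\sqrt A}<\infty$, then $\mathrm E_{Q^*}A^p<\infty$ for $p<rc^2/4$. This can fail at $p=rc^2/4$ (Theorem 4).
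- **Extremal chains.** The accrued reward is stochastically at least as large under $Q^*$ as under $Q^\circ$. Given a log-convex bound on $\mathrm E(A-t)^+$, we bound $Q^*(T=\infty)$ and $\mathrm E_{Q^*}(A-t)^+$ explicitly. The worst case is approached by chains whose state records only their age (Theorem 2).

The closest general result we know is due to Meester [14, Lemma 3], who builds on Kollman et al. [11] and Baggerly et al. [2]. It gives a geometric tail for the completion time when the rewards and the value function are bounded and absorption is uniform over the state space. We need none of these conditions. Hartmann and Jöster [7] and Hartmann et al. [8] discuss infinite zero-variance trajectories for diffusions, and [7] proposes a terminal reward as a partial remedy for mean exit times from bounded domains. Theorem 3 shows that, for general chains, this remedy can fail even when the hitting time has all moments. Blanchet and Liu [3] control the termination time of samplers for heavy-tailed ruin probabilities.

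Two other lines of work are related. For reversible chains, termination is akin to criticality of a Hardy weight, for which Hake et al. [5] give a finite-energy criterion. We assume no symmetry. Termination also amounts to uniform integrability of the density process of $Q^*$. Criteria of Novikov–Kazamaki type (see Larsson and Ruf [12]) involve the increments of that process, and hence the unknown value function, whereas (1) does not.

Our proofs use the multiplicative decomposition of Itô and Watanabe [10], with time measured in units of reward. The main step is a pathwise inequality that is tight on the extremal model, a method familiar from Cox et al. [4]. The age chains are discrete versions of the single-jump models from which Herdegen and Herrmann [9] construct strict local martingales.

**2. The reward clock for Markov chains.** Let $X$ be a Markov chain on a Polish space $S$, with kernel $P$ and natural filtration $(\mathcal F_n)$. Let $T$ be the hitting time of a measurable set $K$. The initial state $x\notin K$ is fixed unless a subscript indicates otherwise. As in [1, §3], take measurable functions $f,g\ge0$ and $\beta>0$. Put $B_i=\prod_{j=1}^i\beta(X_{j-1},X_j)$ and
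$$Z=\sum_{i=0}^T\xi_i,\qquad \xi_0=f(X_0),\qquad \xi_i=[f(X_i)+g(X_{i-1},X_i)]B_i .$$
Write $u^*(y)=\mathrm E_yZ$ and $\alpha=u^*(x)$. Under the zero-variance measure $Q^*$, the chain has kernel
$$M^*(y,dz)=\frac{\beta(y,z)[g(y,z)+u^*(z)]}{u^*(y)-f(y)}\,P(y,dz) \tag{2}$$
at states $y\notin K$ with $u^*(y)>f(y)$, and kernel $P$ elsewhere. The following assumption is in force whenever we discuss chains.

**Assumption 1.** *The function $u^*$ is finite, $\mathrm P(T<\infty)=1$, and $\xi_T\ge r$ $\mathrm P$-a.s. for a constant $r>0$.*

The last condition holds if $\beta\ge1$ and $f\ge r$ on $K$. It generally excludes strict discounting. By a *hitting time problem* we mean the case $\beta=1$, $g=0$, $f=1$ off $K$, and $f=r$ on $K$.

Set $R_{-1}=0$ and
$$R_n=\sum_{i=0}^{n\wedge T}\xi_i-r\mathbf 1(T\le n),\qquad A=\lim_{n\to\infty}R_n,\qquad \pi(t)=\mathrm E(A-t)^+ .$$
The sequence $R_n$ is nondecreasing under both $\mathrm P$ and $Q^*$. In a hitting time problem, $A=T$. More generally, $T\le A/\delta$ if $\xi_i\ge\delta>0$ for all $i<T$.

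We now index the chain by accrued reward. Let $m_n=\mathrm E[A\mid\mathcal F_n]$, $\tau(t)=\inf\{n:R_n>t\}\wedge T$, and $\mathcal G_t=\mathcal F_{\tau(t)}$. Define
$$Y_t=m_{\tau(t)}-t\wedge A,\qquad H_t=\int_0^{t\wedge A}\frac{ds}{r+Y_s}. \tag{3}$$
We have $\{A>t\}=\{R_{\tau(t)}>t\}\in\mathcal G_t$ and $t\wedge A=t\wedge R_{\tau(t)}$. Hence $Y$ is a right-continuous version of $\mathrm E[(A-t)^+\mid\mathcal G_t]$. Note that $H_t\le t/r$.

**Lemma 1.** (i) *For $t\ge0$, $\alpha Q^*(A>t)=\mathrm E[(r+Y_t)e^{H_t};A>t]$.*

(ii) *The events $\{T=\infty\}$ and $\{A=\infty\}$ agree $Q^*$-a.s.*

*Proof.* On $\{T\ge i\}$, where $i\ge1$, the Markov property gives
$$r+m_i-R_{i-1}=B_i[g(X_{i-1},X_i)+u^*(X_i)],$$
$$r+m_{i-1}-R_{i-1}=B_{i-1}(u^*-f)(X_{i-1}).$$
Both quantities are at least $r$, and their ratio is the density in (2). Put $\rho_i=(r+m_i-R_{i-1})/(r+m_i-R_i)$. On $\{n\le T\}$, the density $\Lambda_n$ of $Q^*$ with respect to $\mathrm P$ on $\mathcal F_{n\wedge T}$ therefore satisfies
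$$\alpha\Lambda_n=(r+m_n-R_{n-1})\prod_{i=0}^{n-1}\rho_i=(r+m_n-R_n)\prod_{i=0}^{n}\rho_i . \tag{4}$$
For $R_{i-1}\le s<R_i$ we have $Y_s=m_i-s$, so $\rho_i=\exp(H_{R_i}-H_{R_{i-1}})$. The same integration over $[R_{n-1},t]$ shows that
$$\alpha\Lambda_n=(r+Y_t)e^{H_t}\quad\text{on }\{R_{n-1}\le t<R_n\}.$$
These events partition $\{A>t\}$ under both measures, which proves (i).

Since $\rho_i\le\exp((R_i-R_{i-1})/r)$, relation (4) also gives
$$\alpha Q^*(T=\infty,\,A\le t)\le\alpha Q^*(T>n,\,R_n\le t)\le e^{t/r}\,\mathrm E[Z;T>n].$$
The right side tends to zero as $n\to\infty$. Because $T<\infty$ implies $A<\infty$, part (ii) follows. □

We study the two functions
$$q(t)=\alpha Q^*(A>t),\qquad w(t)=\mathrm E[Y_te^{H_t}].$$

**Lemma 2.** (i) *The function $w$ is locally absolutely continuous and nonincreasing, with $-w'(t)=\mathrm E[re^{H_t}/(r+Y_t);A>t]$ for a.e. $t$.*

(ii) *For $0\le s\le t$, $\ \mathrm E\big[Y_t\exp\big(\int_s^t dv/Y_v\big);A>t\big]\le\pi(s)$.*

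(iii) *For a.e. $t$ and all $y\ge0$,*
$$q(t)\le\frac{2(y+r)}{2y+r}\,w(t)-\frac{(y+r)^2}{2y+r}\,w'(t). \tag{5}$$

(iv) *For $t\ge0$, $q(t+r)\le3w(t)$. Moreover, $\alpha Q^*(T=\infty)=w(\infty)$.*

*Proof.* Let $\phi\ge0$ be bounded and progressively measurable, and suppose that it vanishes from time $A$ on. Put $D_v=\exp\int_s^v\phi$. Differentiate $(A-v)^+D_v$ along each path, take expectations, and condition on $\mathcal G_v$. This yields
$$\mathrm E[Y_tD_t]=\pi(s)+\int_s^t\mathrm E[D_v(\phi_vY_v-1);A>v]\,dv .$$
Taking $s=0$ and $\phi_v=\mathbf 1(A>v)/(r+Y_v)$ proves (i). Taking $\phi_v=\mathbf 1(A>v)\min(1/Y_v,k)$ makes the integrand nonpositive, and monotone convergence as $k\to\infty$ proves (ii).

The arithmetic–geometric mean inequality gives
$$2y+r\le Y_t+\frac{(y+r)^2}{r+Y_t}.$$
Multiply by $re^{H_t}\mathbf 1(A>t)/(2y+r)$, take expectations, and add $w(t)$. By Lemma 1 and part (i), the result is (5).

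Both $q$ and $w$ are nonincreasing, so averaging (5) over $[t,t+L]$ gives
$$q(t+L)\le\Big[\frac{2(y+r)}{2y+r}+\frac{(y+r)^2}{(2y+r)L}\Big]w(t).$$
The choice $y=0$, $L=r$ proves the first claim in (iv). Letting $L\to\infty$ and then $y\to\infty$ gives $q(\infty)\le w(t)$. Since $w\le q$, we obtain $q(\infty)=w(\infty)$, and Lemma 1(ii) completes the proof. □

The next inequality bounds $w$ in terms of the law of $A$ alone.

**Theorem 1.** *Suppose that $\pi(t)>0$, and let $a:[0,t]\to[0,1]$ be nonincreasing and right-continuous. Let $\mu$ be the probability measure on $[0,t]$ with $\mu([0,v])=(1-a(v))^2$ for $v<t$. Then*
$$\log w(t)\le\frac1r\int_0^ta(v)^2\,dv+\int\log\pi(s)\,\mu(ds). \tag{6}$$

*Proof.* By the Cauchy–Schwarz inequality,
$$\frac1{r+y}\le\frac{a^2}{r}+\frac{(1-a)^2}{y},\qquad y>0 .$$
On $\{A>t\}$ we have $Y_t>0$ a.s., so $\int_0^tdv/Y_v$ is finite there by Lemma 2(ii). On this event, Tonelli's theorem gives
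$$H_t\le\frac1r\int_0^ta^2+\int\mu(ds)\int_s^t\frac{dv}{Y_v}.$$
Let $b$ denote the right side of (6). Jensen's inequality for $\mu$ gives
$$e^{H_t-b}\le\int\frac{1}{\pi(s)}\exp\Big(\int_s^t\frac{dv}{Y_v}\Big)\,\mu(ds).$$
Multiply by $Y_t\mathbf 1(A>t)$ and take expectations. By Lemma 2(ii), $w(t)e^{-b}\le1$. □

To evaluate (6), note that $\mu((v,t])=2a(v)-a(v)^2$ for $v<t$. Hence, for absolutely continuous $\varphi$,
$$\int\varphi\,d\mu=\varphi(0)+\int_0^t(2a-a^2)\,\varphi'\,dv. \tag{7}$$

**Example 1 (Age Chains).** Let $N$ be an unbounded, integrable random variable on $\{0,1,\dots\}$, and let $\delta>0$. Start a chain at $0$. From state $n$ it moves to $n+1$ with probability $\mathrm P(N>n\mid N\ge n)$, and otherwise to $K=\{\partial\}$. Take $\beta=1$, $g=0$, $f(0)=0$, $f(n)=\delta$ for $n\ge1$, and $f(\partial)=r$. We may then identify $T=N+1$ and $A=\delta N$.

The event $\{A>t\}$ is an atom of $\mathcal G_t$. On it, $Y_t$ equals the mean residual life $\ell_A(t)=\mathrm E[A-t\mid A>t]$. Since $-\pi'/\pi=1/\ell_A$, we obtain
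$$w(t)=\pi(0)\exp\Big(-\int_0^t\frac{r\,ds}{\ell_A(s)(\ell_A(s)+r)}\Big),\qquad q=\Big(1+\frac r{\ell_A}\Big)w. \tag{8}$$
The integral is finite for finite $t$, because $\pi(t)>0$. When $\delta=1$, resetting $f(0)=1$ leaves the kernel (2) unchanged and produces a hitting time problem.

**3. Completion times for Markov chains.** Call $J$ an *envelope* if
$$J(t)=J(0)\exp\Big(-\int_0^t\frac{ds}{\ell(s)}\Big),$$
where $J(0)>0$, the function $\ell:[0,\infty)\to(0,\infty)$ is nondecreasing and right-continuous, and $\int_0^\infty ds/\ell(s)=\infty$. An envelope is log-convex and decreases to zero. If $J(0)\le\ell(0)$, then $J(t)=\mathrm E(V-t)^+$ for a random variable $V\ge0$ with $\mathrm P(V>t)=J(t)/\ell(t)$, and $\ell$ is its mean residual life. Put
$$w_J(t)=J(0)\exp\Big(-\int_0^t\frac{r\,ds}{\ell(s)(\ell(s)+r)}\Big).$$

**Theorem 2.** (i) *For all $t\ge0$, $Q^*(A>t)\ge Q^\circ(A>t)$. Equality holds if $f(x)=0$ and $A$ is a function of $X_1$.*

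(ii) *If $\pi\le J$ for an envelope $J$, then $w\le w_J$ and, for all $t\ge0$,*
$$\alpha\,Q^*(T=\infty)\le w_J(\infty),\qquad \alpha\,\mathrm E_{Q^*}(A-t)^+\le\int_t^\infty\Big(1+\frac r{\ell(s)}\Big)w_J(s)\,ds. \tag{9}$$

(iii) *If $J(0)\le\ell(0)$, the age chains with $N=\lfloor V/\delta\rfloor$ satisfy $\pi\le J$. For them, the left sides in (9) converge to the right sides as $\delta\downarrow0$.*

*Proof.* (i) For $0\le s\le t$, put $\chi(s)=\mathrm E[(r+A-s)e^{H_s};A>t]$. Then $\chi(0)=\alpha Q^\circ(A>t)$, and $\chi(t)=q(t)$ by Lemma 1. Pathwise differentiation gives
$$\chi(t)-\chi(0)=\int_0^t\mathrm E\Big[\frac{e^{H_s}}{r+Y_s}(A-s-Y_s);A>t\Big]ds .$$
On $\{A>s\}$ we have $A-s-Y_s=A-\mathrm E[A\mid\mathcal G_s]$. Conditioning on $\mathcal G_s$ therefore produces the conditional covariance of $A$ and $\mathbf 1(A>t)$. This is nonnegative, because both are nondecreasing functions of $A$. If $f(x)=0$ and $A$ is a function of $X_1$, then $A$ is $\mathcal G_0$-measurable and the covariance vanishes.

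(ii) If $\pi(t)=0$, then $w(t)=0$. Otherwise, apply Theorem 1 with $a=r/(r+\ell)$, replace $\pi$ by $J$, and use (7):
$$\log w(t)\le\log J(0)+\int_0^t\Big(\frac{a^2}r-\frac{2a-a^2}{\ell}\Big)dv=\log w_J(t).$$
The first bound in (9) now follows from Lemma 2(iv).

The second bound is trivial if $w_J(\infty)>0$, so assume that $w_J(\infty)=w(\infty)=0$. The function $k=(\ell+r)^2/(2\ell+r)$ is right-continuous and nondecreasing. Integrating (5) with $y=\ell(s)$ and applying Tonelli's theorem, we obtain
$$\int_t^\infty q(s)\,ds\le\int_t^\infty\frac{2(\ell+r)}{2\ell+r}\,w\,ds+k(t)w(t)+\int_{(t,\infty)}w\,dk .$$
The right side can only increase when $w$ is replaced by $w_J$. It then equals
$$\int_t^\infty\Big(\frac{2(\ell+r)}{2\ell+r}\,w_J-k\,w_J'\Big)ds=\int_t^\infty\Big(1+\frac r\ell\Big)w_J\,ds .$$

(iii) Here $V-\delta\le A\le V$, so $\pi\le J$ and $\pi(0)\to J(0)$. If $(n-1)\delta\le t<n\delta$, then $\{A>t\}=\{V\ge n\delta\}$ and $\mathrm E[V-n\delta\mid V\ge n\delta]=\ell(n\delta-)$. Hence
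$$\ell(t)-\delta\le\ell_A(t)\le\ell(t+\delta)+\delta. \tag{10}$$
Thus $\ell_A\to\ell$ pointwise, and $\ell_A\ge\ell/2$ once $\delta\le\ell(0)/2$. Dominated convergence in (8) gives $w(t)\to w_J(t)$ for finite $t$, and also for $t=\infty$ when $w_J(\infty)>0$. When $w_J(\infty)=0$, the first bound in (9) is already an equality. For the second bound, apply Fatou's lemma to $q=(1+r/\ell_A)w$ and use (ii). □

**Remark 1 (Nonuniqueness of $Q^*$).** Different ways of dividing the same total reward between visits and transitions give different zero-variance measures [1, Remark 3]. Our bounds involve only $r$ and the law of $Z$. They therefore hold for every division that leaves at least $r$ on the last step.

For termination alone, no regularity of the tail is needed. We use Hardy's inequality in the form [6, Theorem 328]
$$\int_0^\infty\Big(\int_v^\infty\varphi(s)\,ds\Big)^2dv\le4\int_0^\infty s^2\varphi(s)^2\,ds,\qquad\varphi\ge0. \tag{11}$$

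**Theorem 3.** (i) *If (1) holds, with $\log0=-\infty$, then $Q^*(T<\infty)=1$.*

(ii) *Let $G:[0,\infty)\to(0,\infty)$ be nonincreasing, with $\int_1^\infty(t^{-1}\log G(t))^2dt<\infty$. There are an age chain and a constant $C$ such that $\mathrm E(T-t)^+\le CG(t)$ for all $t\ge0$, while its hitting time problem has $Q^*(T=\infty)>0$ for every $r>0$.*

*Proof.* (i) If $\pi$ vanishes somewhere, so does $w$, and Lemma 2(iv) applies. Otherwise, put
$$\psi=\log\frac{\pi(0)}{\pi},\qquad D_t=\int_1^t\frac{\psi(s)^2}{s^2}\,ds .$$
By (1), $D_t\to\infty$. For large $t$, choose
$$a(v)=D_t^{-1/2}\int_{v\vee1}^t\frac{\psi(s)}{s^2}\,ds .$$
This function is nonincreasing, and $0\le a\le1$ by the Cauchy–Schwarz inequality. Inequality (11) gives $\int_0^ta^2\le4$, and Tonelli's theorem gives $\int_0^ta\psi'=\sqrt{D_t}$. Since $2a-a^2\ge a$ and $\psi'\ge0$, relations (6) and (7) yield
$$w(t)\le\pi(0)\exp\big(4/r-\sqrt{D_t}\big).$$
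Thus $w(\infty)=0$, and the claim follows from Lemma 2(iv).

(ii) Now put $\psi=\log(G(0)/G)$. Define an envelope by $J(0)=\ell(0)$ and
$$\frac1{\ell(t)}=\frac1{1+t}+\int_{t\vee1}^\infty\frac{\psi(s)}{s^2}\,ds .$$
The integral converges by the Cauchy–Schwarz inequality. Also $\ell(t)\to\infty$, and $1/\ell$ is square integrable by (11). For $t\ge1$, monotonicity gives $\int_0^tds/\ell(s)\ge t/\ell(t)\ge\psi(t)$. Hence $J/G$ is bounded.

Take the age chain with $\delta=1$ and $N=\lfloor V\rfloor$. For $t\ge1$,
$$\mathrm E(T-t)^+\le J(t-1)\le e^{1/\ell(0)}J(t).$$
This gives the required bound, after enlarging $C$ to cover $t<1$. By (10), $\ell_A\ge\ell-1$. The integral in (8) therefore converges at infinity for every $r>0$, so $w(\infty)>0$. □

For a broad class of distributions, the answer can be stated for the exact law of $T$.

**Corollary 1.** *Fix $r>0$. Let $(p_n:n\ge1)$ be a strictly positive, eventually nonincreasing mass function with finite variance. Then $Q^*(T<\infty)=1$ in every hitting time problem with $\mathrm P(T=n)=p_n$ for all $n$ if and only if*
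$$\sum_{n\ge1}\Big(\frac{\log p_n}{n}\Big)^2=\infty .$$

*Proof.* Monotonicity and finite variance imply $p_k=O(k^{-3})$. For large $n$,
$$\pi(n)\le\sum_{k>n}kp_k\le p_n^{1/4}\sum_{k\ge1}kp_k^{3/4}=O(p_n^{1/4}).$$
Divergence of the series therefore implies (1).

If the series converges, apply Theorem 3(ii) to $G(t)=\min\{p_k:k\le t+1\}$, which equals $p_{\lfloor t\rfloor+1}$ for large $t$. The hitting time $T'$ of the resulting chain has mass function
$$p'_n\le\mathrm E(T'-n+1)^+\le Cp_n,$$
where necessarily $C\ge1$. With $\varepsilon=1/(2C)$, write $p=\varepsilon p'+(1-\varepsilon)p''$. Then $p''$ is a strictly positive mass function with finite mean.

Join the age chains whose hitting times have laws $p'$ and $p''$ at their initial and absorbing states. Mix their first-step distributions with weights $\varepsilon$ and $1-\varepsilon$. The new hitting time has law $p$. Under $Q^*$, the first branch is entered with positive probability, and on that branch the kernel (2) is unchanged. Hence $Q^*(T=\infty)>0$. □

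At tails of order $\exp(-c\sqrt t)$, the size of the terminal reward determines how many moments can be guaranteed.

**Theorem 4.** *Let $c>0$.*

(i) *If $\mathrm Ee^{c\sqrt A}<\infty$, then $\mathrm E_{Q^*}A^p<\infty$ for $0<p<rc^2/4$.*

(ii) *There is a chain with $\mathrm Ee^{c\sqrt T}<\infty$ whose hitting time problem has $\mathrm E_{Q^*}T^{rc^2/4}=\infty$ for every $r>0$.*

*Proof.* (i) For $0<b<c$,
$$\pi(t)\le e^{-b\sqrt t}\,\mathrm E\big[Ae^{b\sqrt A}\big]\le Ce^{-b\sqrt{1+t}} .$$
The right side is an envelope with $\ell(t)=2\sqrt{1+t}/b$, for which
$$\frac r{\ell(t)(\ell(t)+r)}=\frac{rb^2}{4t}+O(t^{-3/2}).$$
Theorem 2(ii) and Lemma 2(iv) give $Q^*(A>t)=O(t^{-rb^2/4})$. Choose $b$ so that $p<rb^2/4$.

(ii) Take the envelope with $J(0)=\ell(0)$ and
$$\frac1{\ell(t)}=\frac c{2\sqrt{1+t}}+\frac1{1+t}.$$
Then $\mathrm P(V>t)=O(t^{-3/2}e^{-c\sqrt t})$. The age chain with $\delta=1$ and $N=\lfloor V\rfloor$ therefore has $\mathrm Ee^{c\sqrt T}<\infty$. By (10), $\ell_A(t)\ge2\sqrt t/c-O(1)$. Substituting in (8) gives $q(t)\ge w(t)\ge C't^{-rc^2/4}$ for large $t$, with $C'>0$. The moment of order $rc^2/4$ is thus infinite. □

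In particular, the condition $\mathrm Ee^{c\sqrt T}<\infty$ guarantees a finite mean completion time in all hitting time problems exactly when $r>4/c^2$.

**Remark 2 (Enlarging a Terminal Reward Never Restores Termination).** Let $\beta=1$, and add a constant $r'-r>0$ to $f$ on $K$. With $r'$ in place of $r$, the quantities $A$ and $Y$ are unchanged. On $\{A>t\}$, put
$$\Theta=Y_t\exp\int_0^t\frac{dv}{Y_v},\qquad \Gamma_r=\int_0^t\frac{r\,dv}{Y_v(r+Y_v)} .$$
Then $w_r(t)=\mathrm E[\Theta e^{-\Gamma_r};A>t]$ and $\Gamma_r\le\Gamma_{r'}\le(r'/r)\Gamma_r$. Hölder's inequality and Lemma 2(ii) give
$$w_{r'}(t)\le w_r(t)\le\pi(0)^{1-r/r'}\,w_{r'}(t)^{r/r'} .$$
So the sampler stops almost surely with $r'$ if and only if it does so with $r$.

**Remark 3 (Individual Chains).** Condition (1) is not necessary for a particular chain. A chain that draws $T$ at its first step and then counts down terminates under $Q^*$, whatever the integrable law of $T$. The converse statements above concern what can be inferred without knowing the dynamics.

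**4. Completion times for stochastic differential equations.** Let $X$ solve $dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s$, with globally Lipschitz coefficients, generator $\mathcal L$, and a right-continuous filtration $(\mathcal F_s)$. Let $T$ be the hitting time of a closed set $K$, and let $X_0=x\notin K$. For $f,g\ge0$, put
$$Z=\int_0^Tf(X_s)\,ds+g(X_T),\qquad u^*(y)=\mathrm E_yZ,\qquad\alpha=u^*(x).$$

**Assumption 2.** (i) *$\mathrm P_y(T<\infty)=1$ for all $y$, and $g\ge r>0$ on $K$.*

(ii) *The function $u^*$ is finite and twice continuously differentiable, with $\mathcal Lu^*=-f$ off $K$.*

(iii) *The function $\eta=\sigma^{\mathsf T}\nabla u^*/u^*$ is bounded off $K$.*

Given (i), the other two conditions follow from the hypotheses of [1, Theorem 4] in the undiscounted case. The zero-variance measure $Q^*$ adds the drift $\sigma\eta$ up to time $T$. By Girsanov's theorem and Itô's formula for $\log u^*(X)$, its density process is
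$$\Lambda_s=\frac{u^*(X_{s\wedge T})}{\alpha}\exp\int_0^{s\wedge T}\frac{f}{u^*}(X_v)\,dv. \tag{12}$$
Put $R_s=\int_0^{s\wedge T}f(X_v)\,dv+(g(X_T)-r)\mathbf 1(T\le s)$ and $A=\lim_{s\to\infty}R_s$.

**Theorem 5.** *Under Assumption 2, the inequality in Theorem 2(i) and the conclusions of Theorems 1, 2(ii), 3(i), and 4(i) hold for $X$ under their respective hypotheses.*

*Proof.* Define $\tau$, $\mathcal G$, $Y$, and $H$ as in §2, using the continuous martingale
$$m_s=\int_0^{s\wedge T}f(X_v)\,dv+u^*(X_{s\wedge T})-r.$$
Under both measures,
$$\{A>t\}=\{\tau(t)<T\}\cup\{\tau(t)=T<\infty,\ R_T>t\}\in\mathcal G_t .$$
Again $t\wedge A=t\wedge R_{\tau(t)}$, so $Y$ is a right-continuous version of $\mathrm E[(A-t)^+\mid\mathcal G_t]$. The cited proofs use only these properties and Lemma 1. It remains to prove that lemma here.

On $\{\tau(t)<T\}$, we have $r+Y_v=u^*(X_{\tau(v)})$ for $v\le t$. The substitution $v=R_s$ gives $H_t=\int_0^{\tau(t)}(f/u^*)(X_s)\,ds$. Hence $(r+Y_t)e^{H_t}=\alpha\Lambda_{\tau(t)}$ by (12).

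On the rest of $\{A>t\}$, put $t_0=\int_0^Tf(X_s)\,ds\le t$. The same substitution gives $H_{t_0}=\int_0^T(f/u^*)(X_s)\,ds$, and $Y_v=A-v$ on $[t_0,t]$. Therefore
$$(r+Y_t)e^{H_t}=g(X_T)e^{H_{t_0}}=\alpha\Lambda_T.$$
Changing measure at $\tau(t)$, which is finite on $\{A>t\}$, proves Lemma 1(i).

Finally, $u^*\ge r$, so (12) gives
$$\alpha Q^*(T>s,\,R_s\le t)\le e^{t/r}\,\mathrm E[Z;T>s].$$
Letting $s\to\infty$ proves Lemma 1(ii). □

Our sharpness examples are chains. We do not claim that the bounds are sharp within the class of diffusions.

**5. Examples.** We give three applications, in order of increasingly heavy tails.

**Example 2 (Choosing the Terminal Reward).** Consider a hitting time problem, or its diffusion analog under Assumption 2, with $m=\sup_y\mathrm E_yT<\infty$. Then $Y\le m$, so $-\pi'(t)=\mathrm P(T>t)\ge\pi(t)/m$. Hence $\pi(t)\le e^{-t/m}\,\mathrm ET$, and (9) gives
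$$\mathrm E_{Q^*}T\le\frac{\mathrm ET}{r+\mathrm ET}\cdot\frac{(m+r)^2}{r}.$$
With $r=m$, the mean zero-variance run is at most four times the mean crude run, from every initial state.

**Example 3 (Linear Holding Costs).** Suppose that $T$ and $D=\max_{i\le T}\xi_i$ each have a finite exponential moment. Since $\sqrt A\le(T+1+D)/2$, we have $\mathrm Ee^{c\sqrt A}<\infty$ for some $c>0$. The sampler therefore terminates. This covers any queueing network on $\mathbb Z_+^d$ that satisfies Assumption 1 and has bounded upward jumps, undiscounted costs of at most linear growth, and an emptying time with an exponential moment.

Linear growth cannot be replaced by a higher power. Consider a clearing system that moves from $n$ to $n+1$ with probability $\rho\in(0,1)$ and is otherwise absorbed at $\partial$. Take $\beta=1$, $g=0$, $f(\partial)=r$, and $f(n)=n^\kappa$ with $\kappa>0$. Then $u^*(n)\sim n^\kappa/(1-\rho)$, and
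$$M^*(n,\partial)=\frac{(1-\rho)r}{(1-\rho)r+\rho u^*(n+1)}\sim\frac{(1-\rho)^2r}{\rho\,n^\kappa}.$$
The sampler stops almost surely if and only if these probabilities have infinite sum, that is, if and only if $\kappa\le1$.

**Example 4 (Weibull-Type Hitting Times).** Let $\mathrm P(T=n)$ be proportional to $\exp(-n^\gamma)$, with $0<\gamma<1$. By Corollary 1, this law forces termination in the hitting time problem exactly when $\gamma\ge1/2$. For $\gamma>1/2$ and each $b\in(0,1)$, the function $\pi$ lies below an envelope $C\exp(-b(1+t)^\gamma)$. Applying Theorem 2(ii) and Lemma 2(iv), and letting $b\uparrow1$, gives
$$\limsup_{t\to\infty}\frac{\log Q^*(T>t)}{t^{2\gamma-1}}\le-\frac{r\gamma^2}{2\gamma-1}.$$

**6. Completion times of approximate zero-variance samplers.** In practice, $u^*$ is replaced by an approximation $u$; see L'Ecuyer and Tuffin [13] and [1, §6]. We return to the setting of §2. Let $u\ge0$ be measurable, with $u=f$ on $K$. Let $Q$ be the measure whose kernel off $K$ is proportional to $\beta(y,z)[g(y,z)+u(z)]P(y,dz)$, with $P$ used wherever this has zero mass. Define $\tilde f=f$ on $K$ and
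$$\tilde f(y)=u(y)-\int_S\beta(y,z)[g(y,z)+u(z)]\,P(y,dz),\qquad y\notin K .$$
The exact solution has $\tilde f=f$. The termination test survives errors of a constant factor in this equation.

**Corollary 2.** *Suppose that $u\le C_0u^*$ and $0\le\tilde f\le Cf$ for constants $C_0,C\ge1$.*

(i) *If (1) holds, then $Q(T<\infty)=1$.*

(ii) *If $\tilde f\ge\varepsilon f$ for some $\varepsilon\in(0,1]$ and $\mathrm Ee^{c\sqrt A}<\infty$ for some $c>0$, then $\mathrm E_QA^p<\infty$ for $0<p<rc^2/(4C)$.*

*Proof.* Let tildes denote the quantities of §2 with $\tilde f$ in place of $f$. Iterating the definition of $\tilde f$ gives
$$u(y)=\mathrm E_y\sum_{i=0}^{n\wedge T}\tilde\xi_i+\mathrm E_y[B_n(u-\tilde f)(X_n);T>n].$$
The last term lies between $0$ and $C_0\mathrm E_y\sum_{n\le i\le T}\xi_i$, so it tends to zero. Hence $u(y)=\mathrm E_y\tilde Z$, and $Q$ is the exact zero-variance measure for $\tilde Z$. The last reward is unchanged, so Assumption 1 holds with the same $r$.

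Since $\tilde A\le CA$, we have $\tilde\pi(t)\le C\pi(t/C)$. Condition (1) thus passes to $\tilde A$, and Theorem 3(i) proves (i). For (ii), apply Theorem 4(i) to $\tilde A$ with $c/\sqrt C$ in place of $c$, and use $A\le\tilde A/\varepsilon$. □
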